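\documentclass[11pt,a4paper]{amsart}
\usepackage{fullpage}
\usepackage{amsthm,amsmath,amssymb,booktabs}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{discussion}{Discussion}

\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\sep}{\mathrm{sep}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\Rp}{R^{\mathrm{pull}}}
\newcommand{\ind}[1]{\mathbf{1}\left[#1\right]}

\title[Optimal Design and Graph Feedback]{Optimal Design Determines the Regret of Every Policy Class under Costly Graph Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Chen, Huang, Li and Zhang bounded the regret of a weakly observable feedback graph by $O((\delta^*\log n)^{1/3}T^{2/3})$, where $\delta^*$ is the fractional weak domination number. When the player competes with a class $\Pi$ of policies, $\log n$ becomes $\log|\Pi|$, which can be polynomial in $T$, and the bound can be polynomially loose. We determine the min-max regret against adaptive adversaries for \emph{every} class $\Pi\subseteq[n]^T$, when observations are bought at known prices on arbitrary graphs. This covers the ordinary graph bandit whenever the arms used by the policies form an independent set. The regret equals the least value, over exploration plans fixed in advance, of the price of the plan plus a metric entropy of $\Pi$ in the geometry that the plan induces. Our bounds match up to a polylogarithmic factor in $nT$ that does not depend on $|\Pi|$. Up to an explicit additive term, the same quantity is given by a convex program for a Gaussian width, a partial-feedback counterpart of Rademacher complexity. The lower bound turns a dual fractional packing into an adversary who shows the player only fair coins. Its adaptivity is essential: on a forest of paths, one class has regret $\Omega(T)$ against adaptive adversaries and $\tilde O(T^{7/8})$ against oblivious ones.
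\end{abstract}
\maketitle

\section{Introduction}

In the bandit problem with graph feedback~\cite{MS11}, a player pulls one of $n$ arms in each of $T$ rounds and sees the losses of its out-neighbors in a directed graph. On weakly observable graphs the player may have to pull bad arms in order to learn about good ones, and the min-max regret grows as $T^{2/3}$~\cite{ACDK15}. Chen, Huang, Li and Zhang~\cite{CHLZ21} explained the dependence on the graph through a pair of linear programs. A fractional dominating set of size $\delta^*$ provides a fixed exploration distribution and regret $O((\delta^*\log n)^{1/3}T^{2/3})$. The dual packing provides an independent set in which one good arm can be hidden.

This bound multiplies the price $\delta^*$ of seeing the arms by the entropy $\log n$ of the comparator. With $n$ comparators the second factor is minor. In contextual problems, however, the comparator is a \emph{policy} that recommends different arms in different rounds. Running the same algorithm over a class $\Pi$ of policies, in the manner of Exp4~\cite{ACFS02}, replaces $\log n$ by $\log|\Pi|$, which can be as large as $T\log n$.

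Under full feedback, the right replacement for $\log|\Pi|$ has long been known: the regret of each class is governed by its Rademacher complexity, or by its metric entropy~\cite{CFH97,CL99}. We know of no such description under partial feedback. In particular, the general upper and lower bounds of~\cite{FRSS22} differ by a factor involving $\log|\Pi|$. The answer also cannot be a parameter of the graph times a measure of the size of the class. In Section~\ref{sec:inst} we give two classes on the same graph, with the same order of $\log|\Pi|$ and of full-feedback regret, whose regrets are $\Omega(T)$ and $\tilde O(T^{7/8})$.

We solve this problem when observations are bought. In the \emph{probing game}, the player plays an arm in round $t$ and may also pay $c_t(i)\in[0,1]$ to probe one vertex $i$ of a graph $G_t$. The probe reveals the losses of the out-neighbors of $i$, and nothing else is revealed. The game contains full feedback, label efficient prediction~\cite{CLS05}, decoupled exploration~\cite{AMS12} and prediction with limited advice~\cite{SBCA14}. With unit prices it is equivalent to the ordinary graph bandit whenever the arms used by the policies are independent, as they are in the hard instances of~\cite{CHLZ21}.

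To state the answer, call a pair $u=(t,a)$ a \emph{cell} if some policy recommends arm $a$ in round $t$. Let $N\le nT$ be the number of cells, and identify each policy with its set of cells. A \emph{design} $x$ specifies the probability $x_t(i)$ of probing $i$ in round $t$, where $\sum_i x_t(i)\le1$. Its price is $\cost(x)=\sum_{t,i}c_t(i)x_t(i)$, and it observes the cell $u$ with some probability $q_x(u)$. For $r\ge1$, define the weighted Hamming metric
\begin{equation}\label{eq:metric}
d_{r,x}(\pi,\pi')=\sum_{u\in\pi\triangle\pi'}\eps_{r,x}(u),\qquad \eps_{r,x}(u)=\frac1{1+r\,q_x(u)}\,.
\end{equation}
Write $\sep_{r,x}(C)$ for the least distance between two distinct members of $C$. The \emph{resolution} of the design and the \emph{design complexity} of the instance are
\begin{equation}\label{eq:rho}
\omega(x)=\sup_{r\ge1}\ \max_{C\subseteq\Pi,\ |C|\ge2}\ \min\bigl\{r\log|C|,\ \sep_{r,x}(C)\bigr\},
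\qquad
\rho=\inf_x\bigl\{\cost(x)+\omega(x)\bigr\}.
\end{equation}
One can read $r$ as the regret charged for learning one nat about the best policy, and $\eps_{r,x}(u)$ as the advantage that can stay hidden in the cell $u$ at this charge. The player either pays $r\log|C|$ to tell the members of $C$ apart, or loses their separation.

\begin{theorem}\label{thm:ub}
For every design $x$, there is an algorithm for the probing game that draws its probes independently according to $x$ and has regret at most $\cost(x)+20\log_2(6T)\,\omega(x)$ against every adaptive adversary.
\end{theorem}

Our main result is that no algorithm does much better, on any instance.

\begin{theorem}\label{thm:lb}
For all graphs, prices, horizons and policy classes, and for every algorithm, there are an adaptive adversary and a fixed policy $\pi\in\Pi$ against which the expected regret is $\Omega(\rho/\log^{5/2}N)$.
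\end{theorem}

All hidden constants in this article are universal. Thus the min-max regret is $\rho$ up to a polylogarithmic factor in $N$. Moreover, choosing probes in response to the observations can save at most such a factor. For ordinary graph bandits we obtain the following.

\begin{corollary}\label{cor:pull}
Let $\Rp$ be the min-max regret of the ordinary graph bandit against $\Pi$. Let $\rho_0$ and $\rho_1$ be the design complexities with all prices $0$ and all prices $1$. Then $\Omega(\rho_0/\log^{5/2}N)\le\Rp\le O(\rho_1\log N)$. If in each round the arms used by $\Pi$ form an independent set, then
\[
\Omega\bigl(\rho_1/\log^{5/2}N\bigr)\le\Rp\le O(\rho_1\log N).
\]
\end{corollary}

The complexity has a more familiar form. With independent standard Gaussians $g_u$, put
\[
w(x)=\E\max_{\pi\in\Pi}\sum_{u\in\pi}\frac{g_u}{\sqrt{q_x(u)}}\,,\qquad W=\inf_x\bigl\{\cost(x)+w(x)\bigr\},
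\]
where $w(x)=\infty$ if some $q_x(u)=0$. The program defining $W$ is convex. Let $\delta^*$ be the largest, over the rounds, fractional domination number of the arms used by $\Pi$, and let $\bar c$ be the largest price.

\begin{theorem}\label{thm:width}
If $\delta^*<\infty$, then $\rho=O(W)$ and
\[
W=O(\log N)\cdot\Bigl(\rho+\delta^*\log|\Pi|+\sqrt{\bar c\,\delta^*T\log|\Pi|}\Bigr).
\]
\end{theorem}

The lower bounds of~\cite{CHLZ21} come from best arm identification, and that paper points to the need for new hard instances. For policy classes, no stochastic instance, and indeed no oblivious one, can establish Theorem~\ref{thm:lb}.

\begin{theorem}\label{thm:sep}
For infinitely many $T$, there are a loopless undirected forest of maximum degree two on $3T^{3/8}$ vertices and a class $\Pi$ using only its leaves with the following property. The ordinary graph bandit has min-max regret at least $T/4$ against adaptive adversaries, and $O(T^{7/8}\sqrt{\log T})$ against oblivious adversaries.
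\end{theorem}

\subsection*{Comparison of previous results and our results}

Table~\ref{tab} summarizes what is known for an individual class. The notation $\tilde\Theta$ hides powers of $\log(nT)$ only.

\begin{table}[htbp]
\caption{Min-max regret of a given class}\label{tab}
\centering\small
\begin{tabular}{llll}
\toprule
Feedback & Class & Previous results & This work\\
\midrule
Full & any $\Pi$ & Rademacher complexity~\cite{CFH97,RST15} & $\tilde\Theta(\rho_0)$\\
Graph, independent arms & constants & $\tilde\Theta((\delta^*)^{1/3}T^{2/3})$, large $T$~\cite{ACDK15,CHLZ21} & $\tilde\Theta(\rho_1)$\\
Graph, independent arms & any $\Pi$ & $O((\delta^*\log|\Pi|)^{1/3}T^{2/3})$ & $\tilde\Theta(\rho_1)$\\
Probes, any graphs and prices & any $\Pi$ & gap depending on $\log|\Pi|$ & $\tilde\Theta(\rho)$\\
\bottomrule
\end{tabular}
\end{table}

\begin{discussion}
The last two rows are new; in the first two rows the earlier bounds have better logarithmic factors. The scope of our results has three limits. The graphs, the prices and the recommendations of the policies are known in advance, as in the model of static experts. The algorithm of Theorem~\ref{thm:ub} comes from the minimax theorem, and we do not claim that it is efficient. Finally, when the arms used by $\Pi$ observe themselves or each other, the two bounds on $\Rp$ in Corollary~\ref{cor:pull} need not match.
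\end{discussion}

\subsection*{Related Work}

For constant policies, the dependence on the graph was refined in~\cite{HZ22,CHZ23,EECC23}, and short horizons were studied in~\cite{KC23}. The bound $\Theta(\sqrt{T\sum_k\log(m_k+1)})$ of~\cite{CHZ23} for disjoint cliques of sizes $m_k$ already shows that it matters where in the graph the entropy lies.

Upper bounds for rich classes under partial feedback were obtained through Rademacher complexity in~\cite{RS16} and through chaining in~\cite{CGGG17}. Our upper bound combines chaining~\cite{CL99}, the minimax approach of~\cite{RST15}, and the implicit exploration weights of~\cite{KNVM14}. Designs minimizing a Gaussian width were used for stochastic pure exploration in~\cite{KJKJ20}, and the power of adaptive sampling in that setting is studied in~\cite{MXJ26}. A gap between adaptive and oblivious adversaries was found in~\cite{FHMM24} for a different problem, realizable classification with bandit feedback.

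Our lower bound starts from the idea of~\cite{CHLZ21} that the dual of the exploration program describes a hard instance. It uses a rate-distortion objective, which appears in upper bounds for Thompson sampling~\cite{DV18}. Conditioning until further information is expensive is in the spirit of correlation rounding~\cite{RT12}, and subtracting a conditional mean is the innovations idea of filtering~\cite{Kai68}. To our knowledge, the resulting adversary is new.

Section~\ref{sec:pre} sets up the games. Sections~\ref{sec:alg} and~\ref{sec:ana} prove the upper bound. Section~\ref{sec:lb} derives Theorem~\ref{thm:lb} from a meta lower bound, which is proved in Section~\ref{sec:meta}. Section~\ref{sec:app} treats the Gaussian width and oblivious adversaries, and Section~\ref{sec:con} lists open problems.

\section{Preliminaries}\label{sec:pre}

Logarithms without a subscript are natural. Throughout, $k_0$ is the least integer with $2^{k_0}\log2>2T$, so $2\le k_0\le\log_2(6T)$.

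\subsection{Graphs and Policies}

Let $G_1,\dots,G_T$ be directed graphs on $V=[n]$, possibly with self-loops, with neighborhoods $N_t^{\mathrm{in}}$ and $N_t^{\mathrm{out}}$. Following~\cite{CHLZ21}, a set is \emph{independent} if it spans no edge and no self-loop. A policy class is a set $\Pi\subseteq V^T$ with $|\Pi|\ge2$. A class of functions evaluated on a known sequence of contexts is an example.

Let $S_t=\{\pi_t:\pi\in\Pi\}$. The cells are the pairs $(t,a)$ with $a\in S_t$, so $N=\sum_t|S_t|>T$. The probe $i$ sees the cells $O_t(i)=\{(t,a):a\in S_t\cap N_t^{\mathrm{out}}(i)\}$, and
\[
q_x(t,a)=\sum_{i\in N_t^{\mathrm{in}}(a)}x_t(i).
\]
The number $\delta^*$ is the maximum over $t$ of
\[
\min\Bigl\{\sum_iz(i)\ :\ z\ge0,\ \sum_{i\in N_t^{\mathrm{in}}(a)}z(i)\ge1\ \text{ for all }a\in S_t\Bigr\}.
\]
If it is finite, then $1\le\delta^*\le N$.

Formula~\eqref{eq:metric} defines a metric on all sets of cells, and this metric is nonincreasing in $r$. Two policies are at distance at most $2T$, so $0<\omega(x)\le2T$. Also $\eps_{1,x}\ge1/2$.

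\subsection{Bandits}

In round $t$ of the probing game, the adversary chooses $\ell_t\in[0,1]^V$, knowing the player's earlier moves. Simultaneously, the player chooses an arm $A_t\in V$ and a probe $P_t\in V\cup\{\bot\}$. The player pays $\ell_t(A_t)+c_t(P_t)$ and observes $\ell_t$ on $N_t^{\mathrm{out}}(P_t)$. The probe $\bot$ is free and reveals nothing. Both sides may randomize. The regret is
\[
\E\Bigl[\sum_t\bigl(\ell_t(A_t)+c_t(P_t)\bigr)-\min_{\pi\in\Pi}\sum_t\ell_t(\pi_t)\Bigr].
\]
An adversary is \emph{oblivious} if it fixes all losses in advance. The \emph{transcript} $F_t$ consists of the arms, probes and observed losses of the first $t$ rounds.

In the ordinary graph bandit, the player pulls one arm, pays its loss and observes its out-neighbors. Let $R_0$ and $R_1$ be the min-max regrets of the probing game with all prices $0$ and all prices $1$.

\begin{lemma}\label{lem:pull}
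We have $R_0\le\Rp\le R_1$, and the second inequality also holds for oblivious adversaries. If every $S_t$ is independent in $G_t$, then $R_1\le2\Rp$.
\end{lemma}
\begin{proof}
For the first inequality, play and probe the same arm. For the second, pull $P_t$ if $P_t\ne\bot$, and pull $A_t$ otherwise.

For the last claim, run an ordinary algorithm on the losses $\ell'_t$ that equal $\ell_t/2$ on $S_t$ and $1$ elsewhere. If it pulls $a\in S_t$, play $a$ without probing. All out-neighbors of $a$ lie outside $S_t$, so the feedback is known. If it pulls $i\notin S_t$, probe $i$ and play any fixed arm. In both cases we pay at most twice the simulated loss, while every policy pays exactly twice its simulated loss.
\end{proof}

Corollary~\ref{cor:pull} follows from this lemma and Theorems~\ref{thm:ub} and~\ref{thm:lb}.

\subsection{Information Theory}

We write $H$ for entropy and $I$ for mutual information. The binary entropy is $h$, and $\kl(f\|g)$ is the divergence between Bernoulli laws with means $f$ and $g$. Besides the chain rule and data processing, we use three standard facts.
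\begin{itemize}
\item $I(X;Y)\le\E\,\KL(\mathrm{law}(Y\,|\,X)\,\|\,\nu)$ for every $\nu$, with equality if $\nu$ is the law of $Y$.
\item The divergence $\KL$ is at most the $\chi^2$ divergence.
\item (Fano's inequality) If $X\in C$ can be guessed from $Y$ with error probability at most $p\le1/2$, then $H(X\,|\,Y)\le h(p)+p\log|C|$.
\end{itemize}

\begin{lemma}\label{lem:kl}
For $f,g\in[0,1]$, we have $\bigl(\sqrt{f(1-f)}-\sqrt{g(1-g)}\bigr)^2\le\kl(f\|g)$.
\end{lemma}
\begin{proof}
Write $f=\sin^2\alpha$ and $g=\sin^2\beta$ with $\alpha,\beta\in[0,\pi/2]$. The left side equals $\cos^2(\alpha+\beta)\sin^2(\alpha-\beta)$. By Jensen's inequality,
\[
\kl(f\|g)\ge-2\log\bigl(\sqrt{fg}+\sqrt{(1-f)(1-g)}\bigr)=-\log\cos^2(\alpha-\beta)\ge\sin^2(\alpha-\beta).\qedhere
\]
\end{proof}

\section{The Algorithm}\label{sec:alg}

Fix a design $x$. In round $t$, the algorithm probes $i$ with probability $x_t(i)$ and uses $\bot$ with the remaining probability, independently of everything else. It remains to choose the arms.

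\subsection{Playing against a Known Adversary}

Suppose that the randomized strategy of the adversary is known. The player computes
\[
m_t(a)=\E[\ell_t(a)\,|\,F_{t-1}]
\]
and plays an arm $A_t$ that minimizes $m_t$. We call this the \emph{greedy response}.

\begin{lemma}\label{lem:greedy}
The greedy response has regret at most $\cost(x)+(2+18k_0)\,\omega(x)$.
\end{lemma}

We prove the lemma in Section~\ref{sec:ana}.

\subsection{Playing against Every Adversary}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
First restrict the losses to multiples of $1/M$, for an integer $M\ge T/\omega(x)$. Regard the probes as chance moves. Each side then has finitely many deterministic strategies. By Lemma~\ref{lem:greedy} and the minimax theorem, one randomized rule for choosing arms satisfies the bound of that lemma against all such adversaries.

For arbitrary losses, apply this rule to the observations rounded down to multiples of $1/M$. The rounded losses again come from an adaptive adversary, and rounding changes the regret by at most $T/M\le\omega(x)$. Finally, $3+18k_0\le20\log_2(6T)$.
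\end{proof}

\section{The Analysis}\label{sec:ana}

For a cell $u=(t,a)$, let $\xi(u)=m_t(a)-\ell_t(a)\in[-1,1]$, and put $X_\pi=\sum_{u\in\pi}\xi(u)$. Then $\E X_\pi=0$ for each fixed $\pi$. We have $\E\ell_t(A_t)=\E m_t(A_t)$, and $m_t(A_t)\le m_t(\pi_t)$ for all $\pi$. Hence the regret of the greedy response is at most
\begin{equation}\label{eq:sup}
\cost(x)+\E\max_{\pi\in\Pi}X_\pi .
\end{equation}

The sums $X_\pi$ need not be martingales, since the player sees only some of the losses. The next lemma writes their increments, up to a bias, as the sum of a martingale for the player and a martingale for the adversary.

\begin{lemma}\label{lem:inc}
For $r\ge1$, $\pi,\pi'\in\Pi$ and $d=d_{r,x}(\pi,\pi')$,
\[
\E\exp\Bigl(\frac{X_\pi-X_{\pi'}-3d}{4r}\Bigr)\le1 .
\]
\end{lemma}
\begin{proof}
Write $\eps=\eps_{r,x}$ and $q=q_x$, and note that $r\eps q=1-\eps$. Let $U_t$ consist of the at most two cells of $\pi\triangle\pi'$ in round $t$. Let $d_t=\sum_{u\in U_t}\eps(u)$ and $s(u)=\ind{u\in\pi}-\ind{u\in\pi'}$. Define
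\[
Y_t=\sum_{u\in U_t}s(u)\,r\eps(u)\,\xi(u)\,\ind{u\in O_t(P_t)},\qquad
\bar Y_t=\sum_{u\in U_t}s(u)(1-\eps(u))\,\xi(u).
\]
Then $|Y_t|\le2r$. Condition on everything that is determined before $P_t$ is drawn, including $\ell_t$. The mean of $Y_t$ is $\bar Y_t$, and its second moment is at most $2\sum_{u\in U_t}r^2\eps(u)^2q(u)\le2rd_t$. Applying $e^z\le1+z+z^2$ to $z=-Y_t/(2r)$ and iterating over $t$ gives
\[
\E\exp\Bigl(\frac{\sum_t(\bar Y_t-Y_t)-d}{2r}\Bigr)\le1 .
\]
On the other hand, $Y_t$ is determined by $F_t$. Given $F_{t-1}$, it has mean zero and second moment at most $2rd_t$. The same argument gives
\[
\E\exp\Bigl(\frac{\sum_tY_t-d}{2r}\Bigr)\le1 .
\]
By the Cauchy--Schwarz inequality, $\E\exp((\sum_t\bar Y_t-2d)/(4r))\le1$. It remains to note that $X_\pi-X_{\pi'}\le\sum_t\bar Y_t+d$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:greedy}]
Write $\omega=\omega(x)$. For $k=0,\dots,k_0$, let $C_k\subseteq\Pi$ be a maximal set whose pairwise $d_{2^k,x}$-distances exceed $\omega$. By~\eqref{eq:rho}, $\log|C_k|\le\omega/2^k$. In particular, $C_{k_0}$ is a singleton. For each $\pi$, choose $\pi^k\in C_k$ with $d_{2^k,x}(\pi,\pi^k)\le\omega$.

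Since $\eps_{1,x}\ge1/2$, we have $X_\pi-X_{\pi^0}\le|\pi\triangle\pi^0|\le2\omega$. Now fix $k<k_0$ and let $r=2^{k+1}$. Then $d_{r,x}(\pi^k,\pi^{k+1})\le2\omega$, and the number of pairs $(\pi^k,\pi^{k+1})$ is at most $\exp(3\omega/r)$. Lemma~\ref{lem:inc} and Jensen's inequality give
\[
\E\max_\pi\bigl(X_{\pi^k}-X_{\pi^{k+1}}\bigr)\le6\omega+4r\cdot\frac{3\omega}r=18\omega .
\]
Sum over $k$, use that the policy in $C_{k_0}$ has $\E X_\pi=0$, and apply~\eqref{eq:sup}.
\end{proof}

\section{Lower Bounds}\label{sec:lb}

Our hard instances hide a random policy $J$ together with a partial description $Z$ of it. For a cell $u$, write $J_u=\ind{u\in J}$.

\begin{definition}\label{def:rigid}
Let $(J,Z)$ be finite-valued with $J\in\Pi$, and let $v(u)=\E\,\mathbf{Var}(J_u\,|\,Z)$. Let $\eps(u)\in[0,1]$ for each cell, $r>0$, and $\kappa_1,\dots,\kappa_T\ge0$. These data form a \emph{rigid packing} if
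\begin{equation}\label{eq:pack}
r\sum_{u\in O_t(i)}\eps(u)^2v(u)\le c_t(i)+\kappa_t\qquad\text{for all }t\text{ and }i,
\end{equation}
and if, for every finite-valued $Y$ jointly distributed with $(J,Z)$,
\begin{equation}\label{eq:rigid}
\sum_u\eps(u)\,I(J_u;Y\,|\,Z)\le r\,I(J;Y\,|\,Z).
\end{equation}
The \emph{mass} of the packing is $B=\sum_u\eps(u)v(u)$.
\end{definition}

With unit prices and $\kappa_t=0$, condition~\eqref{eq:pack} says that $r\eps^2v$ satisfies the fractional vertex packing constraints of~\cite{CHLZ21} in each round. It will make information about $J$ expensive. Condition~\eqref{eq:rigid} says that, once $Z$ is known, a small amount of information cannot predict many cells of $J$.

\begin{theorem}[Meta lower bound]\label{thm:meta}
Suppose that there is a rigid packing of mass $B$, and let $0<b\le1/2$. For every algorithm, there are an adaptive adversary and a fixed policy against which the expected regret is at least
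\[
\frac{bB}8-2b^3\sum_t\kappa_t .
\]
\end{theorem}

The proof is in Section~\ref{sec:meta}. Here we show that every instance has a rigid packing whose mass is $\rho$ up to logarithmic factors. The link between the two is a variational problem. For a distribution $\mu$ on $\Pi$ and $r\ge1$, let
\begin{equation}\label{eq:Phi}
\Phi(\mu,r)=\min_{x,Z}\Bigl\{\cost(x)+r\,I(J;Z)+\sum_u\eps_{r,x}(u)\,H(J_u\,|\,Z)\Bigr\},\qquad
\Phi^*=\sup_{\mu,\,r\ge1}\Phi(\mu,r).
\end{equation}
Here $J\sim\mu$, and $Z$ ranges over finite-valued variables jointly distributed with $J$.

The minimum is attained. Indeed, for fixed $x$ the objective is the expectation of a continuous function of the posterior of $J$ given $Z$. By Carath\'eodory's theorem, $|\Pi|+1$ values of $Z$ suffice, and compactness applies. We also have
\begin{equation}\label{eq:Phirange}
\log2\le\Phi^*\le N\log2 .
\end{equation}
For the upper bound, take $x=0$ and $Z$ constant. For the lower bound, take $r=1$ and $\mu$ uniform on two policies. At least two cells determine $J$ and have weight at least $1/2$, so the objective is at least $I(J;Z)+H(J\,|\,Z)=\log2$.

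\subsection{One Design for All Priors}

The design in~\eqref{eq:Phi} may depend on $\mu$ and $r$. We first remove this dependence, without a union bound over policies.

\begin{lemma}\label{lem:pure}
$\rho=O(\Phi^*\log N)$.
\end{lemma}
\begin{proof}
Let $m=\lceil8\log(40N)\rceil$. We claim that for each $r\ge1$ there is a design $\bar x$ of cost at most $2\Phi^*$ such that, for all $C\subseteq\Pi$ with $|C|\ge2$,
\begin{equation}\label{eq:claim}
\sep_{r,\bar x}(C)>2560\,\Phi^*\quad\Longrightarrow\quad r\log|C|\le4m\Phi^* .
\end{equation}

\emph{A random scheme.} A \emph{scheme} consists of a design $x$, a distribution $\nu$ on sets of cells, and a distribution $K_\pi\ll\nu$ for each $\pi\in\Pi$. Its \emph{charge} at $\pi$ is
\[
\cost(x)+r\,\KL(K_\pi\|\nu)+\E_{Q\sim K_\pi}d_{r,x}(\pi,Q).
\]
For each $\mu$, some scheme has $\mu$-average charge at most $\Phi^*$. To see this, take a minimizer $(x,Z)$ in~\eqref{eq:Phi} and put $Q=\{u:\Pr[u\in J\,|\,Z]>1/2\}$. Then $I(J;Q)\le I(J;Z)$. Also $\Pr[u\in J\triangle Q]\le H(J_u\,|\,Z)$, because $\min\{f,1-f\}\le h(f)$. Let $\nu$ be the law of $Q$ and $K_\pi$ its law given $J=\pi$, with $K_\pi=\nu$ if $\mu(\pi)=0$.

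It follows that some finitely supported random scheme has expected charge at most $2\Phi^*$ at every $\pi$. Otherwise, a hyperplane would separate the convex hull of the charge vectors from $(-\infty,2\Phi^*)^\Pi$. Its normal would give a prior under which every scheme has average charge at least $2\Phi^*$. Let $\bar x$ be the mean design of this random scheme. Its cost is at most $2\Phi^*$.

\emph{Decoding.} Let $J$ be uniform on $C$. Draw $m$ independent copies $(x^j,\nu^j,K^j)$ of the random scheme, independently of $J$. Then draw $Q^j\sim K^j_J$ independently. Call all these schemes and sets the \emph{data}. Comparing with the product of the $\nu^j$ gives
\begin{equation}\label{eq:data}
I(J;\text{data})\le2m\Phi^*/r .
\end{equation}

Say that a cell $u$ \emph{trusts} $j$ if $q_{x^j}(u)\le2q_{\bar x}(u)$. In that case $\eps_{r,x^j}(u)\ge\eps_{r,\bar x}(u)/2$. By Markov's inequality, $u$ trusts each $j$ with probability at least $1/2$. By Hoeffding's inequality, every cell trusts at least $m/4$ indices, except with probability $Ne^{-m/8}\le1/40$.

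Form a set $\hat Q$ by deciding each cell by a majority vote of the sets $Q^j$ that it trusts. On the above event, a cell in $J\triangle\hat Q$ lies in $J\triangle Q^j$ for at least $m/8$ trusted indices. Therefore
\[
d_{r,\bar x}(J,\hat Q)\le\frac{16}m\sum_{j=1}^md_{r,x^j}(J,Q^j).
\]
The right side has mean at most $32\Phi^*$, so it exceeds $1280\Phi^*$ with probability at most $1/40$. Under the hypothesis of~\eqref{eq:claim}, the member of $C$ nearest to $\hat Q$ is thus $J$ with probability at least $0.95$. Since $h(0.05)<0.2$ and $|C|\ge2$, Fano's inequality gives $H(J\,|\,\text{data})\le\frac12\log|C|$. With~\eqref{eq:data}, this proves~\eqref{eq:claim}.

\emph{All scales.} Let $x$ be the average of the designs $\bar x$ for $r=1,2,4,\dots,2^{k_0}$. Its cost is at most $2\Phi^*$. At each of these scales, $d_{r,x}\le(k_0+1)d_{r,\bar x}$, so
\[
\min\{r\log|C|,\ \sep_{r,x}(C)\}\le\max\{4m,\ 2560(k_0+1)\}\,\Phi^* .
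\]
For $r\le2^{k_0}$, the left side is at most twice its value at the largest power of two not exceeding $r$. For $r\ge2^{k_0}$, it equals $\sep_{r,x}(C)$, which is nonincreasing in $r$. Hence $\omega(x)=O(\Phi^*\log N)$.
\end{proof}

\subsection{Lower Bound via the Dual of the Design Program}

The two conditions of Definition~\ref{def:rigid} are the optimality conditions of~\eqref{eq:Phi} in its two variables.

\begin{lemma}\label{lem:dual}
There are a number $D\ge\Phi^*/8$ and a rigid packing with
\[
\sum_t\kappa_t\le D,\qquad\frac D{4\log(66N)}\le B\le D .
\]
\end{lemma}
\begin{proof}
Choose $\mu$ and $r\ge2$ with $\Phi(\mu,r/2)\ge\frac34\Phi^*$, and let $(x,Z)$ attain $\Phi(\mu,r)$. Put
\[
\eps=\eps_{r,x},\qquad\eta(u)=H(J_u\,|\,Z),\qquad D=\sum_u\eps(u)\eta(u).
\]
Since $f(1-f)\le h(f)$, we have $v\le\eta$ and $B\le D$.

\emph{Optimality in $Z$.} Replacing $Z$ by $(Z,Y)$ changes the objective by
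\[
r\,I(J;Y\,|\,Z)-\sum_u\eps(u)\,I(J_u;Y\,|\,Z).
\]
This change is nonnegative, which is~\eqref{eq:rigid}.

\emph{Optimality in $x$.} The partial derivative of the objective in $x_t(i)$ is $c_t(i)-\lambda_t(i)$, where $\lambda_t(i)=r\sum_{u\in O_t(i)}\eps(u)^2\eta(u)$. Let $\kappa_t\ge0$ be the Lagrange multiplier of $\sum_ix_t(i)\le1$. Then $\lambda_t(i)\le c_t(i)+\kappa_t$, which implies~\eqref{eq:pack}. Equality holds when $x_t(i)>0$, and $\kappa_t=0$ unless $\sum_ix_t(i)=1$. Consequently,
\begin{equation}\label{eq:slack}
\cost(x)+\sum_t\kappa_t=\sum_{t,i}x_t(i)\lambda_t(i)=\sum_urq_x(u)\,\eps(u)^2\eta(u)\le D .
\end{equation}

\emph{The choice of $r$.} Use $(x,Z)$ as a candidate for $\Phi(\mu,r/2)$. Since $\eps_{r/2,x}\le2\eps$, inequality~\eqref{eq:slack} gives
\[
\tfrac34\Phi^*\le\cost(x)+\tfrac r2I(J;Z)+2D=\tfrac12\Phi(\mu,r)+\tfrac12\cost(x)+\tfrac32D\le\tfrac12\Phi^*+2D .
\]
Thus $D\ge\Phi^*/8$, and $D\ge1/12$ by~\eqref{eq:Phirange}.

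\emph{From entropy to variance.} Let $\tau=1/(24N)$ and $z=\min\{f,1-f\}$. Since $z\log(\tau/z)\le\tau$,
\[
h(f)\le z\log(e/z)\le z\log(e/\tau)+\tau\le2f(1-f)\log(66N)+\tau .
\]
Hence $D\le2B\log(66N)+1/24\le2B\log(66N)+D/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Apply Theorem~\ref{thm:meta} to the packing of Lemma~\ref{lem:dual} with $b=\sqrt{B/(32D)}\le1/2$. Then $2b^3\sum_t\kappa_t\le bB/16$, so the regret is at least
\[
\frac{bB}{16}=\Omega\Bigl(\frac D{\log^{3/2}N}\Bigr)=\Omega\Bigl(\frac{\Phi^*}{\log^{3/2}N}\Bigr).
\]
Lemma~\ref{lem:pure} completes the proof.
\end{proof}

\section{Proof of the Meta Lower Bound}\label{sec:meta}

The usual hard instance lowers the mean loss of $J$ by a fixed amount. This is not enough here. The packing condition bounds the information in a probe only on average over $Z$. A player who learns a little about $Z$, for example which part of the graph $J$ uses, can aim its probes and learn $J$ cheaply. We therefore center the signal so that the player learns nothing about $Z$.

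\subsection{The Adversary}

Fix an algorithm. All losses below are binary, so the game is finite. By Kuhn's theorem, we may assume that the algorithm draws $(A_t,P_t)$ with fresh randomness from a distribution determined by $F_{t-1}$.

The adversary draws $(J,Z)$ from the rigid packing and keeps both hidden. Suppose that the joint law of $(J,Z,F_{t-1})$ has been defined. For each cell $u=(t,a)$, put
\begin{align*}
f(u)&=\Pr[u\in J\,|\,Z,F_{t-1}],&\tilde v(u)&=\E\bigl[f(u)(1-f(u))\,\big|\,F_{t-1}\bigr],\\
\psi(u)&=\ind{\tilde v(u)\le4v(u)},&\theta(u)&=b\,\psi(u)\,\eps(u)\,\bigl(J_u-f(u)\bigr).
\end{align*}
The switch $\psi(u)$ is determined by $F_{t-1}$. It turns off the signal in cells that have become too informative.

Set $\theta(t,a)=0$ for $a\notin S_t$. Both $J_{(t,a)}$ and $f(t,a)$ sum to one over $a\in S_t$, so $\sum_a|\theta(t,a)|\le2b\le1$. The adversary can therefore draw $\sigma_t\in\{\pm1\}^V$ with
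\[
\Pr[\sigma_t=\sigma\,|\,J,Z,F_{t-1}]=2^{-n}\Bigl(1+\sum_a\theta(t,a)\,\sigma(a)\Bigr).
\]
It sets $\ell_t(a)=(1-\sigma_t(a))/2$. The conditional mean of this loss is $(1-\theta(t,a))/2$.

\begin{lemma}\label{lem:fair}
Given $(Z,F_{t-1})$, the vector $\sigma_t$ is uniform. The transcript $F_t$ is independent of $Z$, and $\E\ell_t(A_t)=1/2$.
\end{lemma}
\begin{proof}
The law of $\sigma_t$ is affine in $\theta$, and $\E[\theta(t,a)\,|\,Z,F_{t-1}]=0$. This proves the first claim. Given $(Z,F_{t-1})$, the move $(A_t,P_t)$ is independent of $\sigma_t$, and its law depends only on $F_{t-1}$. So $\E\ell_t(A_t)=1/2$, and the law of $F_t$ given $(Z,F_{t-1})$ does not depend on $Z$. Independence follows by induction.
\end{proof}

\subsection{From Information to Regret}

Let $p=\E\sum_tc_t(P_t)$ be the expected payment for probes.

\begin{lemma}\label{lem:info}
$r\,I(J;F_T\,|\,Z)\le4b^2\bigl(p+\sum_t\kappa_t\bigr)$.
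\end{lemma}
\begin{proof}
Given $(Z,F_{t-1})$, the player's move carries no information about $J$. Given also $J$ and the move, the observed signs have density $1+\sum_{a\in N_t^{\mathrm{out}}(P_t)}\theta(t,a)\sigma(a)$ with respect to the uniform law. Their $\chi^2$ divergence from that law is $\sum_{u\in O_t(P_t)}\theta(u)^2$. By the chain rule,
\[
I(J;F_T\,|\,Z)\le\sum_t\E\sum_{u\in O_t(P_t)}\theta(u)^2 .
\]
The probe $P_t$ is independent of $(J,Z)$ given $F_{t-1}$. Therefore
\[
\E[\theta(u)^2\,|\,F_{t-1},P_t]=b^2\psi(u)\eps(u)^2\tilde v(u)\le4b^2\eps(u)^2v(u).
\]
Now apply~\eqref{eq:pack}.
\end{proof}

The next lemma shows that a cell can lose its signal only if information about that cell has been revealed.

\begin{lemma}\label{lem:stable}
For each cell $u$, we have $\E[\psi(u)\tilde v(u)]\ge v(u)/4-I(J_u;F_T\,|\,Z)$.
\end{lemma}
\begin{proof}
Let $u=(t,a)$, $g=\Pr[u\in J\,|\,Z]$ and $\iota=\E[\kl(f(u)\|g)\,|\,F_{t-1}]$. Then
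\[
\E\iota=I(J_u;F_{t-1}\,|\,Z)\le I(J_u;F_T\,|\,Z).
\]
By Lemma~\ref{lem:fair}, $Z$ is independent of $F_{t-1}$, so $\E[g(1-g)\,|\,F_{t-1}]=v(u)$. The triangle inequality in $L^2$, conditionally on $F_{t-1}$, and Lemma~\ref{lem:kl} give
\[
\bigl|\sqrt{\tilde v(u)}-\sqrt{v(u)}\bigr|\le\sqrt\iota .
\]
If $\iota\le v(u)/4$, then $v(u)/4\le\tilde v(u)\le9v(u)/4$, and hence $\psi(u)=1$. If $\iota>v(u)/4$, then $v(u)/4-\iota<0$. In both cases $\psi(u)\tilde v(u)\ge v(u)/4-\iota$. Take expectations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:meta}]
By Lemma~\ref{lem:fair}, the player pays $T/2+p$ in expectation. The expected loss of $J$ is
\[
\frac T2-\frac12\sum_u\E[J_u\theta(u)]=\frac T2-\frac b2\sum_u\eps(u)\,\E[\psi(u)\tilde v(u)].
\]
By Lemma~\ref{lem:stable}, condition~\eqref{eq:rigid} with $Y=F_T$, and Lemma~\ref{lem:info}, the difference is at least
\[
p+\frac{bB}8-\frac b2\,r\,I(J;F_T\,|\,Z)\ge(1-2b^3)\,p+\frac{bB}8-2b^3\sum_t\kappa_t .
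\]
The first term on the right is nonnegative. Some value $(\pi,z)$ of $(J,Z)$ gives at least this average difference. Fixing that value yields the required adversary and policy.
\end{proof}

\section{Gaussian Width and Oblivious Adversaries}\label{sec:app}

\subsection{The Convex Program}

The width $w$ is convex and even in each coefficient of $g_u$, hence nondecreasing in $q_x(u)^{-1/2}$. It is also jointly convex in these coefficients, each of which is convex in $x$. So $w$ is convex in $x$.

The Gaussian process defining $w(x)$ has the canonical metric $(\sum_{u\in\pi\triangle\pi'}1/q_x(u))^{1/2}$. Let $M_x(s)$ be the largest size of a subset of $\Pi$ with pairwise distances at least $s$ in this metric. The inequalities of Sudakov and Dudley (see~\cite{Ver18}) state that
\[
\Omega\Bigl(\sup_{s>0}s\sqrt{\log M_x(s)}\Bigr)\le w(x)\le O\Bigl(\int_0^\infty\sqrt{\log M_x(s)}\,ds\Bigr).
\]

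\begin{proof}[Proof of Theorem~\ref{thm:width}]
Suppose that $r\log|C|\ge D$ and $\sep_{r,x}(C)\ge D$. Since $1/q_x\ge r\eps_{r,x}$, the canonical distances in $C$ are at least $\sqrt{rD}$. Sudakov's inequality gives $w(x)=\Omega(D)$. Thus $\omega(x)=O(w(x))$ and $\rho=O(W)$.

Conversely, take a design $x$ with $\cost(x)+\omega(x)\le2\rho$, and let $\gamma\in(0,1]$. Let $z_t$ be an optimal fractional dominating set of $S_t$, normalized to sum to one, and put $y_t=(x_t+\gamma z_t)/2$. Then
\[
\cost(y)\le\cost(x)+\gamma\bar cT,\qquad\omega(y)\le2\omega(x),\qquad q_y\ge q_0:=\gamma/(2\delta^*).
\]
Fix $s$ with $L=\log M_y(s)>0$, and choose $r=\max\{s/\sqrt L,\,1/q_0\}\ge1$. Then $rq_y\ge1$, so $\eps_{r,y}\ge1/(2rq_y)$. A set attaining $M_y(s)$ shows that
\[
\omega(y)\ge\min\Bigl\{rL,\ \frac{s^2}{2r}\Bigr\}\ge\frac12\min\bigl\{s\sqrt L,\ s^2q_0\bigr\}.
\]
Whichever term is smaller, we get $s\sqrt L\le2\omega(y)+\log|\Pi|/q_0$. The function $M_y(s)$ is constant for $s\le1$ and equals one for $s>\sqrt{2T/q_0}$. Dudley's inequality therefore gives
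\[
w(y)=O\bigl(\log(2T/q_0)\bigr)\cdot\Bigl(\omega(x)+\frac{\delta^*\log|\Pi|}\gamma\Bigr).
\]
Take $\gamma=\min\{1,\sqrt{\delta^*\log|\Pi|/(\bar cT)}\}$, with $\gamma=1$ if $\bar c=0$. Then $\log(2T/q_0)=O(\log N)$, and the claim follows.
\end{proof}

For unit prices, the design $\gamma z_t$ has cost $\gamma T$ and width at most $\sqrt{2\delta^*T\log|\Pi|/\gamma}$. Balancing the two terms gives $(\delta^*\log|\Pi|)^{1/3}T^{2/3}$. The bound of~\cite{CHLZ21} thus corresponds to one feasible point of the convex program, with the width estimated by a union bound.

\subsection{Two Classes on a Forest}\label{sec:inst}

Let $j\ge2$ be an integer, $K=j^3$, $L=j^5$ and $T=KL=j^8$. The graph consists of $K$ disjoint undirected paths. Path $k$ has a center $o_k$ and two leaves $a_k^+$ and $a_k^-$. Divide the rounds into $L$ blocks of length $K$. A policy in $\Pi$ chooses one path for the whole game, and one leaf of that path for each block.

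\begin{proof}[Proof of Theorem~\ref{thm:sep}]
\emph{Adaptive adversaries.} Centers always have loss $1/2$. At the start of each block, the adversary picks a uniformly random leaf of every path. This leaf has loss $0$ and its sibling has loss $1$, up to and including the first round of the block in which their center is pulled. After that, both have loss $1/2$ until the block ends.

The player learns a choice only when it has stopped mattering, so its expected loss is $1/2$ in every round. In the $i$th round of a block, at least $K-i+1$ paths still have unequal leaves. Consider the $K$ policies that follow the chosen leaves. In each block, their average loss is below $K/2$ by at least
\[
\frac1K\cdot\frac12\sum_{i=1}^K(K-i+1)\ge\frac K4 .
\]
So the regret is at least $T/4$.

\emph{Oblivious adversaries.} By Lemma~\ref{lem:pull}, it suffices to play the probing game with unit prices. For a path $k$ and a block $l$, consider the label efficient forecaster of~\cite{CLS05} on the two leaves, probing $o_k$ with probability $K^{-1/3}$ in each round. It makes $K^{2/3}$ probes in expectation. Its expected loss exceeds that of the better leaf by $O(K^{2/3})$. Let $\mu_l(k)\in[0,1]$ be its expected loss per round, excluding probes. This is a fixed number, because the adversary is oblivious. One further probe of $o_k$ in a uniformly random round, ignored by the forecaster, reveals the loss paid in that round. This is an unbiased estimate of $\mu_l(k)$ with values in $[0,1]$.

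Choose the path for each block by Exp3~\cite{ACFS02}, fed with these estimates. Its regret over $L$ blocks with respect to the numbers $\mu_l(k)$ is $O(\sqrt{KL\log K})$. The total regret, including probes, is therefore
\[
O\bigl(LK^{2/3}+K\sqrt{KL\log K}\bigr)=O\bigl(j^7\sqrt{\log j}\bigr)=O\bigl(T^{7/8}\sqrt{\log T}\bigr).\qedhere
\]
\end{proof}

Now let $\Pi'\subseteq\Pi$ consist of the $2^L$ policies on the first path together with the $2K$ constant policies. Both $\Pi$ and $\Pi'$ use every leaf in every round, and both have logarithmic size $\Theta(L)$. Both have full-feedback regret $\Theta(\sqrt{TL})$, since each contains $L$ consecutive games with two experts.

For $\Pi'$, probe $o_1$ with probability $1/j$ and each other center with probability $1/(jK)$. This design has cost at most $2j^7$ and width
\[
O\bigl(\sqrt{jTL}+\sqrt{jTK\log K}\bigr)=O(j^7).
\]
By Corollary~\ref{cor:pull} and Theorem~\ref{thm:width}, the class $\Pi'$ has regret $O(T^{7/8}\log T)$ against adaptive adversaries, whereas $\Pi$ has regret at least $T/4$.

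\section{Conclusion and Future Work}\label{sec:con}

When observations are bought, the min-max regret of a policy class is determined by its metric entropy under the best fixed design. The duality between domination and packing extends to this setting, once the packing is paired with a rigidity condition on the hidden policy. Several questions remain.
\begin{itemize}
\item What is the regret of a given class when its arms observe themselves or each other? This includes ordinary bandits with expert advice. Corollary~\ref{cor:pull} gives bounds on both sides, but the effective price of an observation then depends on which policies are still competitive.
\item Which quantity replaces $\rho$ for oblivious adversaries? In the proof of Theorem~\ref{thm:sep}, the player gains because estimating how good a subclass is costs much less than learning it.
\item Can the bound of Theorem~\ref{thm:ub} be attained efficiently with an optimization oracle for $\Pi$? Is there a similar formula when the contexts are revealed online?
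\end{itemize}

\begin{thebibliography}{KNVM14}
\small

\bibitem[ACDK15]{ACDK15}
Noga Alon, Nicol\`o Cesa-Bianchi, Ofer Dekel, and Tomer Koren.
Online learning with feedback graphs: Beyond bandits. In \emph{COLT}, 2015.

\bibitem[ACFS02]{ACFS02}
Peter Auer, Nicol\`o Cesa-Bianchi, Yoav Freund, and Robert~E. Schapire.
The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 32(1):48--77, 2002.

\bibitem[AMS12]{AMS12}
Orly Avner, Shie Mannor, and Ohad Shamir.
Decoupling exploration and exploitation in multi-armed bandits. In \emph{ICML}, 2012.

\bibitem[CFH+97]{CFH97}
Nicol\`o Cesa-Bianchi, Yoav Freund, David Haussler, David~P. Helmbold, Robert~E. Schapire, and Manfred~K. Warmuth.
How to use expert advice. \emph{Journal of the ACM}, 44(3):427--485, 1997.

\bibitem[CGGG17]{CGGG17}
Nicol\`o Cesa-Bianchi, Pierre Gaillard, Claudio Gentile, and S\'ebastien Gerchinovitz.
Algorithmic chaining and the role of partial feedback in online nonparametric learning. In \emph{COLT}, 2017.

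\bibitem[CHLZ21]{CHLZ21}
Houshuang Chen, Zengfeng Huang, Shuai Li, and Chihao Zhang.
Understanding bandits with graph feedback. In \emph{NeurIPS}, 2021. arXiv:2105.14260.

\bibitem[CHZ23]{CHZ23}
Houshuang Chen, Yuchen He, and Chihao Zhang.
On interpolating experts and multi-armed bandits. arXiv:2307.07264, 2023.

\bibitem[CL99]{CL99}
Nicol\`o Cesa-Bianchi and G\'abor Lugosi.
On prediction of individual sequences. \emph{Annals of Statistics}, 27(6):1865--1895, 1999.

\bibitem[CLS05]{CLS05}
Nicol\`o Cesa-Bianchi, G\'abor Lugosi, and Gilles Stoltz.
Minimizing regret with label efficient prediction. \emph{IEEE Transactions on Information Theory}, 51(6):2152--2162, 2005.

\bibitem[DV18]{DV18}
Shi Dong and Benjamin Van~Roy.
An information-theoretic analysis for Thompson sampling with many actions. In \emph{NeurIPS}, 2018.

\bibitem[EECC23]{EECC23}
Khaled Eldowa, Emmanuel Esposito, Tommaso Cesari, and Nicol\`o Cesa-Bianchi.
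On the minimax regret for online learning with feedback graphs. In \emph{NeurIPS}, 2023.

\bibitem[FHMM24]{FHMM24}
Yuval Filmus, Steve Hanneke, Idan Mehalel, and Shay Moran.
Bandit-feedback online multiclass classification: Variants and tradeoffs. In \emph{NeurIPS}, 2024.

\bibitem[FRSS22]{FRSS22}
Dylan~J. Foster, Alexander Rakhlin, Ayush Sekhari, and Karthik Sridharan.
On the complexity of adversarial decision making. In \emph{NeurIPS}, 2022.

\bibitem[HZ22]{HZ22}
Yuchen He and Chihao Zhang.
Improved algorithms for bandit with graph feedback via regret decomposition. arXiv:2205.15076, 2022.

\bibitem[Kai68]{Kai68}
Thomas Kailath.
An innovations approach to least-squares estimation, Part I: Linear filtering in additive white noise. \emph{IEEE Transactions on Automatic Control}, 13(6):646--655, 1968.

\bibitem[KC23]{KC23}
Tom\'a\v{s} Koc\'ak and Alexandra Carpentier.
Online learning with feedback graphs: The true shape of regret. In \emph{ICML}, 2023.

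\bibitem[KJKJ20]{KJKJ20}
Julian Katz-Samuels, Lalit Jain, Zohar Karnin, and Kevin Jamieson.
An empirical process approach to the union bound: Practical algorithms for combinatorial and linear bandits. In \emph{NeurIPS}, 2020.

\bibitem[KNVM14]{KNVM14}
Tom\'a\v{s} Koc\'ak, Gergely Neu, Michal Valko, and R\'emi Munos.
Efficient learning by implicit exploration in bandit problems with side observations. In \emph{NeurIPS}, 2014.

\bibitem[MS11]{MS11}
Shie Mannor and Ohad Shamir.
From bandits to experts: On the value of side-observations. In \emph{NeurIPS}, 2011.

\bibitem[MXJ26]{MXJ26}
Arnab Maiti, Yunbei Xu, and Kevin Jamieson.
On the power of adaptivity for $\varepsilon$-best arm identification in linear bandits. arXiv:2605.15663, 2026.

\bibitem[RS16]{RS16}
Alexander Rakhlin and Karthik Sridharan.
BISTRO: An efficient relaxation-based method for contextual bandits. In \emph{ICML}, 2016.

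\bibitem[RST15]{RST15}
Alexander Rakhlin, Karthik Sridharan, and Ambuj Tewari.
Online learning via sequential complexities. \emph{Journal of Machine Learning Research}, 16:155--186, 2015.

\bibitem[RT12]{RT12}
Prasad Raghavendra and Ning Tan.
Approximating CSPs with global cardinality constraints using SDP hierarchies. In \emph{SODA}, 2012.

\bibitem[SBCA14]{SBCA14}
Yevgeny Seldin, Peter Bartlett, Koby Crammer, and Yasin Abbasi-Yadkori.
Prediction with limited advice and multiarmed bandits with paid observations. In \emph{ICML}, 2014.

\bibitem[Ver18]{Ver18}
Roman Vershynin.
\emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\end{thebibliography}

\end{document}
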